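\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Exp}{Exp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\parhead}[1]{\medskip\noindent{\footnotesize$\blacksquare$}~\textbf{#1}}

\title{A Continuous It\^o Map for Diffusion Processes\\ on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

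\begin{document}
\maketitle

\begin{abstract}
The solution of a stochastic differential equation (SDE) with non-commuting vector fields is a discontinuous function of the driving path. We show that for elliptic equations an arbitrarily small adapted rotation of the noise removes this discontinuity. On any manifold of bounded geometry we construct a non-anticipative map that is continuous in the uniform norm at \emph{every} continuous path, sends Wiener measure exactly to the law of the diffusion, and equals the It\^o map outside a set of arbitrarily small measure. It is the limit of a hierarchy of geometric Euler--Maruyama schemes, each steered after the previous one, and the discretization error has a deterministic bound. Consequently, these schemes converge to the diffusion for every noise that satisfies Donsker's theorem.
\end{abstract}

\section{Introduction}

An SDE turns a path of noise into a trajectory, and every simulation relies on some stability of this operation. We consider the elliptic It\^o equation
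\begin{equation}\label{e:sde}
  dx(t)=\beta(x(t))\,dt+\sigma(x(t))\,dW(t),\qquad x(0)=x_0,
\end{equation}
on a $d$-dimensional Riemannian manifold $(M,g)$. Here $W$ is a Brownian motion in $\R^m$, and $\sigma(x):\R^m\to T_xM$ satisfies $\sigma\sigma^*=\mathrm{Id}$. Thus $x$ is a Riemannian Brownian motion with drift $\beta$. The solution is a measurable function $x=\I(x_0,W)$ of the noise, called the \emph{It\^o map}.

The standard discretization of \eqref{e:sde} is the geometric Euler--Maruyama scheme
\begin{equation}\label{e:gem}
  x_{k+1}=\Exp_{x_k}\bigl(\delta\beta(x_k)+\sigma(x_k)(W((k+1)\delta)-W(k\delta))\bigr),
\end{equation}
whose convergence in law goes back to \citet{gangolli} and \citet{jorgensen}. \citet{czs,czs2} construct the diffusion as the almost sure limit of a hierarchy of such schemes, in which each scheme takes its frame from the next coarser one. They deduce a Wasserstein error of $\tilde O(\delta^{1/2})$. \citet{zhan} prove strong convergence of order $1/2$ on embedded manifolds. These results all use the randomness of $W$.

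There is a classical reason for this. If the columns of $\sigma$ commute as vector fields, then $\I$ has a version that is continuous in the uniform norm \citep{doss,sussmann78}. For $m=d$ this forces $M$ to be flat. Otherwise, small fast loops in the driving path produce a drift along the Lie brackets \citep{mcshane,sussmann91}. The usual remedy is to restrict the regularity of the path and to add its L\'evy area to the input \citep{lyons98}.

The law of \eqref{e:sde} does not change when $W$ is replaced by $\int R\,dB$, where $B$ is a Brownian motion and $R$ is an adapted process of rotations. This freedom has been used to improve the order of numerical schemes \citep{cmt,curry}; see \citet{davie} for related couplings. When $m=d$, it generates all bicausal transport maps from Wiener measure to the law of $x$ \citep{contlim}. We ask whether one of these maps is continuous.

\subsection*{Main Goals and Contributions of This Paper}

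\parhead{Goal I.} We seek a construction of \eqref{e:sde} that converges for every continuous driving path and depends continuously on that path.

\parhead{Contributions associated with Goal I.}
\begin{itemize}[label=--,itemsep=0pt]
\item Lemma~\ref{l:steer} shows that, within a small ball, a fine geodesic walk can stay close to a coarse one by slightly rotating its noise. Each rotation is chosen before the noise is seen. The bound does not deteriorate with the number of steps, whatever the sign of the curvature.
\item Lemma~\ref{l:limit} uses this to build a hierarchy of schemes that converges along every continuous path. The error is linear in the spatial step size, up to logarithmic factors.
\item Theorem~\ref{t:main} shows that the limit is a continuous, non-anticipative map with exactly the law of \eqref{e:sde}. It equals the It\^o map with probability as close to one as desired. To our knowledge, this is the first theorem of Doss--Sussmann type in the uniform norm that places no condition on the Lie brackets.
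\end{itemize}

\parhead{Goal II.} We ask how little must be assumed about a non-Gaussian noise in order to simulate \eqref{e:sde} with it. \citet{czs} treat independent, bounded and smooth random vector fields. With dependent noise, the analogue of \eqref{e:gem} can converge to an SDE with the wrong drift; see \citet{kelly}.

\parhead{Contribution associated with Goal II.}
\begin{itemize}[label=--,itemsep=0pt]
\item Theorem~\ref{t:donsker} shows that our schemes converge to \eqref{e:sde} as soon as the partial sums of the noise converge to Brownian motion. No further hypothesis on moments, dependence or iterated sums is needed.
\end{itemize}

\section{Preliminaries: notation and key assumptions}

We write $\dist$ for the Riemannian distance and $\nabla$ for the Levi-Civita connection, and refer to \citet{hsu} for stochastic calculus on manifolds. Fix $T>0$. Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\R^m$ with $\omega(0)=0$. Both $\Omega$ and $C([0,T],M)$ carry the uniform distance. A map $F$ on $\Omega$ is \emph{non-anticipative} if $F(\omega)(t)$ depends only on $\omega|_{[0,t]}$.

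\begin{assumption}[Bounded geometry]\label{a:geom}
$M$ is complete and connected, $d\ge2$, and the injectivity radius is positive. The curvature tensor and each of its covariant derivatives are bounded.
\end{assumption}

\begin{assumption}[Ellipticity]\label{a:sigma}
$\sigma$ is smooth, $\sigma\sigma^*=\mathrm{Id}$, and $\nabla\sigma$ is bounded.
\end{assumption}

\begin{assumption}[Drift]\label{a:beta}
$\beta$ is smooth, and $\|\beta(x)\|+\|\nabla\beta(x)\|\le L_\beta\, b(x)$ for some $L_\beta$, where $b(x):=1+\dist(x,x^*)$ and $x^*\in M$ is fixed.
\end{assumption}

These assumptions cover every smooth elliptic SDE on a closed manifold, since one may take $g$ to be the inverse of the diffusion matrix. The same choice of $g$ covers smooth, uniformly elliptic SDEs on $\R^d$ with $\sigma\in C_b^\infty$ and Lipschitz drift. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $(M,g,\sigma,L_\beta)$.

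Let $\sigma_1,\dots,\sigma_m$ be the columns of $\sigma$. For a continuous semimartingale $W$, equation \eqref{e:sde} means that for all $f\in C_c^\infty(M)$,
\begin{equation}\label{e:ito}
  df(x)=\lin{\nabla f,\beta}\,dt+\sum_{l}\lin{\nabla f,\sigma_l}\,dW^l+\frac12\sum_{l,l'}\nabla^2f(\sigma_l,\sigma_{l'})\,d[W^l,W^{l'}].
\end{equation}
Solutions are pathwise unique, because the coefficients are locally Lipschitz. For Brownian $W$, the generator is $Lf=\lin{\nabla f,\beta}+\frac12\Delta f$.

We compute in the \emph{chart at $o$}, for $o\in M$. Points near $o$ are written in normal coordinates, and tangent vectors are identified with vectors in $T_oM\cong\R^d$ by parallel transport along rays from $o$. We write $|\cdot|$ for the Euclidean norm in the chart. Under Assumption~\ref{a:geom}, the metric coefficients and their derivatives are bounded on a ball of fixed radius, uniformly in $o$ \citep{eichhorn}. So there is $r_0\in(0,1]$ such that $\mathcal E(x,w):=\Exp_x(w)$ has uniformly bounded derivatives of each order on $|x|,|w|\le r_0$. We take $r_0$ so small that for $|x|,|y|\le r_0$,
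\begin{equation}\label{e:chart}
\begin{gathered}
  \tfrac12|x-y|\le\dist(x,y)\le2|x-y|,\qquad \|\sigma(x)-\sigma(y)\|\le C|x-y|,\\
  |\beta(x)|\le Cb(o),\qquad |\beta(x)-\beta(y)|\le Cb(o)|x-y|.
\end{gathered}
\end{equation}
In the chart, $\sigma(x)$ is a $d\times m$ matrix with orthonormal rows. None of our definitions depends on a choice of basis in $T_oM$.

\section{A Construction for SDEs along Every Continuous Path}

We keep the plan of \citet{czs}: build a sequence of Euler--Maruyama schemes, couple each one to its predecessor, and sum the distances between neighbors. We replace their coupling by a steering rule, and their dyadic time grids by grids adapted to the path.

\subsection{Steering One Walk after Another}

Suppose that a coarse walk is partway through a step. It is at $\Exp_p(v)$, where $p$ is the start of the step and $v$ is the increment accumulated so far. A fine walk is at $y$ and is about to start a step. The next lemma provides a substitute $G$ for the distance between the walks, and a rotation $\Theta$ that keeps $G$ from growing.

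\begin{lemma}[Steering]\label{l:steer}
There are constants $r,\mu,c\in(0,1]$, with $8r\le r_0$, such that the following holds for all $o\in M$ and $0<\eta\le r$. In the chart at $o$, let
\[
  \D_\eta:=\{(p,v,y):\ |p|\le r,\ |v|\le\mu\eta,\ |y-p|\le4\eta\}.
\]
There are a real function $G=G_{o,\eta}$ on $\{|p|,|v|,|y|\le8r\}$ and a map $\Theta=\Theta_{o,\eta}:\D_\eta\to SO(m)$, both continuous in $(o,p,v,y)$, with these properties at each $(p,v,y)\in\D_\eta$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\bigl|G(p,v,y)-|y-p|\bigr|\le\eta/16$.
\item $\|\Theta-I\|\le C\eta$, and $\Theta=I$ if $G(p,v,y)\le\eta/4$.
\item $G(\Exp_p(v),0,y)\le G(p,v,y)$.
\item Let $u\in\R^m$ and $s\ge0$ satisfy $|u|+b(o)s\le c\eta$. Put
\[
  v':=v+\sigma(p)u+s\beta(p),\qquad y':=\Exp_y\bigl(\sigma(y)\Theta(p,v,y)u+s\beta(y)\bigr).
\]
Then $G(p,v',y')\le\max\{G(p,v,y),\eta\}+Cb(o)s\eta$.
\end{enumerate}
\end{lemma}

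Part (c) covers the start of a new coarse step, and part (d) covers a fine step. The only error term is proportional to the elapsed time $s$; none involves the noise $u$. The proof, with formulas for $G$ and $\Theta$, is in Appendix~\ref{app:steer}.

\subsection{Construction of the SDE on Nested Partitions}\label{ss:construction}

Fix a small parameter $\kappa>0$, and set
\[
  \eta_i:=\frac{\kappa^{i+1}}{i!}\quad(i\ge0),\qquad\text{so that}\qquad \frac{\eta_{i+1}}{\eta_i}=\frac{\kappa}{i+1}.
\]
Let $x_0\in M$ and $\omega\in\Omega$, and extend $\omega$ by a constant after $T$. For $\epsilon>0$ and $b\ge1$, define the clock
\begin{equation}\label{e:clock}
  \tau(s;\epsilon,b):=T\wedge\inf\Bigl\{t\ge s:\ \max_{[s,t]}|\omega-\omega(s)|+b(t-s)\ge\epsilon\Bigr\}.
\end{equation}
We define schemes $x^0,x^1,\dots$, all started at $x_0$, on consecutive \emph{blocks} $[T_k,T_{k+1}]$, where $T_0=0$. In block $k$ only the schemes $j\ge k$ run, and scheme $j$ has \emph{rank} $i=j-k$. Scheme $j$ stays constant after time $T_{j+1}$.

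Suppose that the schemes are defined up to time $T_k$. Put
\[
  o_k:=x^k(T_k),\qquad b_k:=b(o_k),\qquad T_{k+1}:=\tau(T_k;\eta_1,b_k).
\]
The scheme of rank $0$ crosses the block in a single step. For $i\ge1$, the steps of rank $i$ are obtained by cutting each step $[s,s']$ of rank $i-1$ at the iterates of $t\mapsto s'\wedge\tau(t;\eta_{i+1},b_k)$, starting from $s$. On each of its steps $[s,s']$, scheme $j$ moves by
\begin{equation}\label{e:scheme}
\begin{aligned}
  x^j(t)&:=\Exp_{x^j(s)}\bigl(v^j(t)\bigr),\\
  v^j(t)&:=\sigma(x^j(s))R^j(s)\bigl(\omega(t)-\omega(s)\bigr)+(t-s)\beta(x^j(s)).
\end{aligned}
\end{equation}
For $t\in[s,s')$ we set $p^j(t):=x^j(s)$ and $R^j(t):=R^j(s)$. At time $s'$ the increment $v^j$ is reset to $0$. The rotations are given by $R^k:=I$ and, for $j\ge k$ and at the start $s$ of each step of scheme $j+1$, by
\begin{equation}\label{e:rotation}
  R^{j+1}(s):=\Theta_{o_k,\eta_{j-k}}\bigl(p^j(s),v^j(s),x^{j+1}(s)\bigr)\,R^j(s).
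\end{equation}
Scheme $j$ is non-anticipative, and it refers only to schemes $0,\dots,j$. Let $N=N(x_0,\omega)$ be the index of the last block, that is, the least $k$ with $T_{k+1}=T$.

\begin{remark}
Partitions driven by the oscillation of the path are familiar from pathwise stochastic integration \citep{bichteler,karandikar}. The term $b(t-s)$ makes the expression in \eqref{e:clock} strictly increasing in $t$. As a result, $\tau$ is continuous in $(\omega,s,b)$, which an ordinary exit time is not.
\end{remark}

From now on $0<\kappa\le\kappa_0$, where $\kappa_0\le1/2$ is a small constant that depends only on $(M,g,\sigma,L_\beta)$. The first of the following three lemmas involves no probability.

\begin{lemma}[Existence of the limit]\label{l:limit}
The schemes are well defined, each $x^j$ is a continuous function of $(x_0,\omega)$, and $N$ is locally bounded on $M\times\Omega$. The limits $x:=\lim_jx^j$ and $R:=\lim_jR^j$ exist, and for $t$ in block $k\le j$,
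\[
  \dist(x^j(t),x(t))\le12\,\eta_{j-k},\qquad \|R^j(t)-R(t)\|\le C\eta_{j-k}.
\]
\end{lemma}

We write $\Phi(x_0,\omega)$ for the limit path $x$.

\begin{lemma}[The limit solves the SDE]\label{l:sde}
Let $Z$ be any continuous semimartingale in $\R^m$ with $Z(0)=0$, and take $\omega=Z$. Then $\Phi(x_0,Z)$ solves \eqref{e:sde} with $W=\int R\,dZ$.
\end{lemma}

\begin{lemma}[Brownian paths are rarely steered]\label{l:rare}
Take $\omega$ to be a standard Brownian motion. Let $\mathcal A_i$ be the event that $R^{k+i+1}\ne R^{k+i}$ at some time in some block $k$. Then $\PP(\mathcal A_i)\le CT\kappa^2/(i+1)^2$.
\end{lemma}

The proofs are in Appendix~\ref{app:sde}.

\subsection{A Continuous It\^o Map}

\begin{theorem}[Continuity after a small rotation of the noise]\label{t:main}
Let Assumptions~\ref{a:geom}--\ref{a:beta} hold, let $T>0$ and $0<\kappa\le\kappa_0$, and let $B$ be a standard Brownian motion in $\R^m$.
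\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item The map $\Phi:M\times\Omega\to C([0,T],M)$ is non-anticipative and everywhere continuous.
\item For every $(x_0,\omega)$ we have $\sup_t\|R(t)-I\|\le C\kappa$, and for every $j\ge N(x_0,\omega)$,
\[
  \sup_{t\le T}\dist\bigl(x^j(t),\Phi(x_0,\omega)(t)\bigr)\le12\,\eta_{j-N}.
\]
\item For $\omega=B$, the process $R$ is almost surely piecewise constant with finitely many jumps. The process $W=\int R\,dB$ is a Brownian motion with the same completed filtration as $B$, and $\Phi(x_0,B)=\I(x_0,W)$ almost surely. In particular, $\Phi(x_0,B)$ has exactly the law of \eqref{e:sde}.
\item For every $x_0$,
\[
  \PP\bigl(\Phi(x_0,B)=\I(x_0,B)\bigr)\ge1-CT\kappa^2.
\]
\end{enumerate}
\end{theorem}

The construction of \citet{czs} needs no global field $\sigma$. It takes a frame at $x_0$ and a path in $\R^d$. Ours can be put in the same form.

\begin{theorem}[Intrinsic form]\label{t:intrinsic}
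Let Assumptions~\ref{a:geom} and~\ref{a:beta} hold, let $m=d$, and let $\mathrm{O}(M)$ be the orthonormal frame bundle. There is a continuous, non-anticipative map $\Phi:\mathrm O(M)\times\Omega\to C([0,T],M)$ with the following property. For each frame $E$ at $x_0$, the process $\Phi(E,B)$ is a diffusion with generator $L$ in the filtration of $B$, started at $x_0$. The map is a limit of geometric Euler--Maruyama schemes that satisfy the error bound in Theorem~\ref{t:main}(ii).
\end{theorem}

Both theorems are proved in Appendix~\ref{ss:proofs}.

\subsubsection{Discussion of Theorem~\ref{t:main}}

\parhead{The rotation cannot be omitted.} Brownian motion on the hyperbolic half-plane, started at $(0,1)$, is given by $x_2=e^{W_2-t/2}$ and $x_1=\int x_2\,dW_1$. Add to $W$ the Cameron--Martin path $n^{-1/2}(\cos nt-1,\sin nt)$, which tends to $0$ uniformly. The resulting change in $x_1(T)$ tends in probability to $-\frac12\int_0^Tx_2\,dt$. So every version of $\I$ is discontinuous at almost every path.

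\parhead{Relation to rough paths and to Lusin's theorem.} \citet{lyons91} showed that iterated integrals of smooth paths have no continuous extension to a Banach space that carries Wiener measure. This does not conflict with Theorem~\ref{t:main}, because for smooth $\omega$ the path $\Phi(x_0,\omega)$ solves $\dot x=\beta(x)+\sigma(x)R\dot\omega$, in which $R$ depends on the past of $\omega$. For $M=\R^d$, the theorems of Lusin and Dugundji also give continuous maps that agree with $\I$ on a large set. They preserve neither adaptedness nor the law of the solution.

\parhead{The error bound.} The finest spatial resolution used by scheme $j$ is $\epsilon=\eta_{j+1}$. Since $j+1\le\log_2(1/\epsilon)$, part (ii) bounds the error by
\[
  12\,\epsilon\,\bigl(\kappa^{-1}\log_2(1/\epsilon)\bigr)^{N+1}.
\]
A Brownian path moves by $\epsilon$ in a time $\delta$ of order $\epsilon^2$, so this corresponds to the usual rate $\delta^{1/2}$. The almost sure bounds of \citet{bcd} involve H\"older norms of the path and of its L\'evy area. Here the path enters only through $N$, which is controlled by its oscillations at the single scale $\kappa^2$.

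\parhead{One map for all noise levels.} By Lemma~\ref{l:sde}, $\Phi(x_0,\sqrt\lambda B)$ has generator $\lin{\nabla f,\beta}+\frac\lambda2\Delta f$ for every $\lambda>0$. The small-noise large deviation principle for \eqref{e:sde} thus follows from Schilder's theorem by the ordinary contraction principle.

\parhead{Limitations.} Assumption~\ref{a:geom} is stronger than the curvature bounds of \citet{czs}, and we do not track the dependence on the dimension. We prove no modulus of continuity for $\Phi$. We do not know whether $\Phi$ can be made a homeomorphism when $m=d$, or whether ellipticity can be weakened to H\"ormander's condition.

\subsubsection{Proof Sketch of Theorem~\ref{t:main} and Theoretical Contributions}

\parhead{I. An estimate with no loss per step.} A continuous path can force arbitrarily many steps of size $\epsilon$. Even a loss of $\epsilon^{100}$ per step would therefore be too much, and summing local errors cannot work. We measure positions by distance functions $f$, which satisfy $\|\nabla f\|=1$. Along its own gradient line such a function is exactly linear. Hence every Taylor remainder contains the square of the \emph{transversal} part of the step (Lemma~\ref{l:compare}).

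\parhead{II. A gain in the transversal directions.} For each direction $\theta$, we measure the coarse walk by a slightly more convex distance function than the fine walk. Then $G$ is the maximum over $\theta$ of the difference between the two readings. In flat space,
\[
  G(p,0,y)\approx\max_{|\theta|=1}\Bigl\{\lin{\theta,y-p}-\tfrac{K\eta}2\bigl(|p|^2-\lin{\theta,p}^2\bigr)\Bigr\},
\]
where $K$ is a large constant. The rotation $\Theta$ aligns the two gradients at the maximizing $\theta$. A step along the common gradient then leaves the difference unchanged, and a transversal step lowers it. For large $K$ this gain beats both the curvature terms and the motion of the maximizer. The rule resembles the extremal shift method for tracking a guide in differential games \citep{ks}. Couplings that keep two Brownian motions at a controlled distance are studied by \citet{pp}.

\parhead{III. Summing over the hierarchy.} The extra convexity is affordable only in a small ball. We therefore change charts after each block, at the cost of one rank. A continuous path has finitely many blocks, so the schemes converge locally uniformly in $\omega$. Along a Brownian path, neighboring schemes stay close without help, and the Borel--Cantelli lemma shows that only finitely many of them are ever steered.

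\section{Diffusion Approximation with Arbitrary Noise}

We now feed the schemes with a general noise. The main example is the piecewise linear path $Z_n$ with $Z_n(k/n)=n^{-1/2}(\xi_1+\dots+\xi_k)$, where the $\xi_k$ are random vectors in $\R^m$. We write $x^j[\omega]$ for scheme $j$ driven by $\omega$, and set $x^\infty[\omega]:=\Phi(x_0,\omega)$.

\begin{theorem}\label{t:donsker}
In the setting of Theorem~\ref{t:main}, let $Z_n$ be random elements of $\Omega$ that converge in law to $B$. Let $j_n\in\mathbb N\cup\{\infty\}$ tend to infinity at any speed. Then $x^{j_n}[Z_n]$ converges in law, in $C([0,T],M)$, to the solution of \eqref{e:sde}. If $Z_n\to B$ almost surely, then $x^{j_n}[Z_n]\to\Phi(x_0,B)$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{ss:proofs}.

\subsection{Discussion of Theorem~\ref{t:donsker}}

\parhead{No correction terms.} The $\xi_k$ may come from a Markov chain or from a deterministic dynamical system, and their iterated sums may diverge. In the almost sure statement, $Z_n$ may even depend on the future of $B$. The limit has neither a Wong--Zakai drift nor a drift along the Lie brackets.

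\parhead{Comparison with the unsteered walk.} \citet{czs} analyze the walk that takes one geodesic step for each noise sample. For independent noise and dissipative drift, they prove a long-time error bound of $\tilde O(\delta^{1/6})$. Theorem~\ref{t:donsker} concerns a different algorithm, which regroups and rotates the increments. It gives no rate in $n$, and in exchange it assumes only Donsker's theorem.

\begin{thebibliography}{99}\small\setlength{\itemsep}{0pt}

\bibitem[Bichteler(1981)]{bichteler} K.~Bichteler. Stochastic integration and $L^p$-theory of semimartingales. \emph{Ann. Probab.}, 9:49--89, 1981.

\bibitem[Blanchet et~al.(2017)]{bcd} J.~Blanchet, X.~Chen, and J.~Dong. $\varepsilon$-strong simulation for multidimensional stochastic differential equations via rough path analysis. \emph{Ann. Appl. Probab.}, 27:275--336, 2017.

\bibitem[Cheng et~al.(2022a)]{czs} X.~Cheng, J.~Zhang, and S.~Sra. Theory and algorithms for diffusion processes on Riemannian manifolds. arXiv:2204.13665, 2022.

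\bibitem[Cheng et~al.(2022b)]{czs2} X.~Cheng, J.~Zhang, and S.~Sra. Efficient sampling on Riemannian manifolds via Langevin MCMC. \emph{NeurIPS}, 2022. arXiv:2402.10357.

\bibitem[Cont and Lim(2024)]{contlim} R.~Cont and F.~R. Lim. Causal transport on path space. arXiv:2412.02948, 2024.

\bibitem[Cruzeiro et~al.(2004)]{cmt} A.~B. Cruzeiro, P.~Malliavin, and A.~Thalmaier. Geometrization of Monte-Carlo numerical analysis of an elliptic operator: strong approximation. \emph{C. R. Math. Acad. Sci. Paris}, 338:481--486, 2004.

\bibitem[Curry(2023)]{curry} C.~Curry. Simulating elliptic diffusions and orthogonal invariance. arXiv:2306.17671, 2023.

\bibitem[Davie(2014)]{davie} A.~M. Davie. KMT theory applied to approximations of SDE. In \emph{Stochastic Analysis and Applications 2014}, pages 185--201. Springer, 2014.

\bibitem[Doss(1977)]{doss} H.~Doss. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e B}, 13:99--125, 1977.

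\bibitem[Eichhorn(1991)]{eichhorn} J.~Eichhorn. The boundedness of connection coefficients and their derivatives. \emph{Math. Nachr.}, 152:145--158, 1991.

\bibitem[Gangolli(1964)]{gangolli} R.~Gangolli. On the construction of certain diffusions on a differentiable manifold. \emph{Z. Wahrsch. Verw. Gebiete}, 2:406--419, 1964.

\bibitem[Hsu(2002)]{hsu} E.~P. Hsu. \emph{Stochastic Analysis on Manifolds}. American Mathematical Society, 2002.

\bibitem[J{\o}rgensen(1975)]{jorgensen} E.~J{\o}rgensen. The central limit problem for geodesic random walks. \emph{Z. Wahrsch. Verw. Gebiete}, 32:1--64, 1975.

\bibitem[Karandikar(1995)]{karandikar} R.~L. Karandikar. On pathwise stochastic integration. \emph{Stochastic Process. Appl.}, 57:11--18, 1995.

\bibitem[Kelly and Melbourne(2016)]{kelly} D.~Kelly and I.~Melbourne. Smooth approximation of stochastic differential equations. \emph{Ann. Probab.}, 44:479--520, 2016.

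\bibitem[Krasovskii and Subbotin(1988)]{ks} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem[Lyons(1991)]{lyons91} T.~Lyons. On the nonexistence of path integrals. \emph{Proc. Roy. Soc. London Ser. A}, 432:281--290, 1991.

\bibitem[Lyons(1998)]{lyons98} T.~Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana}, 14:215--310, 1998.

\bibitem[McShane(1972)]{mcshane} E.~J. McShane. Stochastic differential equations and models of random processes. In \emph{Proc. Sixth Berkeley Symposium}, volume~3, pages 263--294, 1972.

\bibitem[Pascu and Popescu(2016)]{pp} M.~N. Pascu and I.~Popescu. Shy and fixed-distance couplings of Brownian motions on manifolds. \emph{Stochastic Process. Appl.}, 126:628--650, 2016.

\bibitem[Sussmann(1978)]{sussmann78} H.~J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.}, 6:19--41, 1978.

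\bibitem[Sussmann(1991)]{sussmann91} H.~J. Sussmann. Limits of the Wong--Zakai type with a modified drift term. In \emph{Stochastic Analysis}, pages 475--493. Academic Press, 1991.

\bibitem[Zhan and Sugiyama(2026)]{zhan} Z.~Zhan and M.~Sugiyama. Riemannian Langevin dynamics: strong convergence of geometric Euler--Maruyama scheme. arXiv:2603.03626, 2026.

\end{thebibliography}

\appendix

\section{Distance Functions and the Steering Lemma}\label{app:steer}

Throughout this appendix we work in the chart at $o$. Let $\Sph$ be the unit sphere of $T_oM\cong\R^d$, and let $P_n:=I-nn^T$ for $n\in\Sph$.

\subsection{Distance Functions with a Prescribed Hessian}

\begin{lemma}\label{l:dist}
There is $r_1>0$ with the following property. For each $n\in\Sph$ and each symmetric $A$ with $An=0$ and $\|A\|\le1$, there is a function $D=D^g_{n,A}$ on $\{|x|\le r_1\}$ such that
\[
  \|\nabla D\|\equiv1,\qquad D(0)=0,\qquad\nabla D(0)=n,\qquad\nabla^2D(0)=A.
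\]
It is smooth in $(o,n,A,x)$, and its derivatives of each order in $(n,A,x)$ are bounded uniformly in $o$. The same holds with the Euclidean metric in place of $g$; that function is denoted by $D^e_{n,A}$.
\end{lemma}

\begin{proof}
Consider the hypersurface parametrized by $q(z)=z-\frac12\lin{Az,z}n$, for small $z\perp n$. Let $\nu(z)$ be its unit normal for the metric, with $\nu(0)=n$. The map $z+tn\mapsto\Exp_{q(z)}(t\nu(z))$ fixes the origin, and its differential there is the identity. Its derivatives, including those in $n$ and $A$, are uniformly bounded. By the inverse function theorem, it has an inverse with uniformly bounded derivatives on a ball of fixed radius. Let $D$ be the $t$-component of this inverse.

Then $D(0)=0$ and $\nabla D(0)=n$, and the Gauss lemma for hypersurfaces gives $\|\nabla D\|=1$. Differentiating this identity gives $\nabla^2D(0)n=0$. The Christoffel symbols vanish at $0$, so differentiating $D(q(z))=0$ twice shows that $\nabla^2D(0)=A$ on $n^\perp$.
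\end{proof}

\subsection{Comparison of Two Distance Functions}

Let $\phi$ be a smooth function on a Euclidean ball centered at $0$. We say that $\phi$ has \emph{axis} $n\in\Sph$ if $\nabla\phi(tn)=n$ whenever $tn$ is in the ball.

Suppose that $\|\nabla f\|\equiv1$ near $x$. Then the integral curves of $\nabla f$ are unit speed geodesics. By the Gauss lemma, $w\mapsto f(\Exp_xw)$ has axis $\nabla f(x)$. Its Hessian at $0$ is $\nabla^2f(x)$. In particular, in the Euclidean case $w\mapsto f(v+w)$ has axis $\nabla f(v)$.

\begin{lemma}\label{l:compare}
Let $\Lambda\ge1$, $0<\gamma\le1$ and $\rho\le\gamma/(4\Lambda)$. Let $\phi$ and $\psi$ be functions on $\{|w|\le\rho\}$ with axes $\nu$ and $n$, whose second and third derivatives are bounded by $\Lambda$ in operator norm. Assume that
\[
  \lin{(\nabla^2\psi(0)-\nabla^2\phi(0))z,z}\ge\gamma|z|^2\qquad\text{for all }z\perp n.
\]
Then for all $|w|\le\rho$,
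\[
  \phi(w)-\psi(w)\le\phi(0)-\psi(0)+\frac{2|\nu-n|^2}{\gamma}.
\]
\end{lemma}

\begin{proof}
Put $s=|\nu-n|$, $z=P_nw$ and $z'=P_\nu w$, so that $|z-z'|\le s|w|$. Expand $\psi$ around the point $\lin{n,w}n$ of its axis, and $\phi$ around $\lin{\nu,w}\nu$. This gives
\[
  \psi(w)=\psi(0)+\lin{n,w}+\tfrac12\lin{Xz,z},\qquad
  \phi(w)=\phi(0)+\lin{\nu,w}+\tfrac12\lin{X'z',z'},
\]
where $X$ and $X'$ are Hessians of $\psi$ and $\phi$ at points of the ball. They are within $\gamma/4$ of the Hessians at $0$, so $\lin{(X-X')z,z}\ge\gamma|z|^2/2$. Since $\Lambda|w|\le1/4$ and $\lin{\nu-n,n}=-s^2/2$, we also have
\[
  \tfrac12\lin{X'z',z'}\le\tfrac12\lin{X'z,z}+\tfrac14s|z|+\tfrac1{32}s^2,\qquad
  \lin{\nu-n,w}\le s|z|+\tfrac18s^2.
\]
So $\phi-\psi$ increases from $0$ to $w$ by at most
\[
  \tfrac54s|z|-\tfrac\gamma4|z|^2+\tfrac5{32}s^2\le\frac{25s^2}{16\gamma}+\frac{5s^2}{32}\le\frac{2s^2}\gamma.\qedhere
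\]
\end{proof}

\subsection{Proof of Lemma~\ref{l:steer}}

We will choose a large $K\ge1$ and a small $\mu>0$. Set
\[
  r:=\mu/K,\qquad a:=K\eta,\qquad\text{so that}\qquad a\le\mu,\quad ar=\mu\eta.
\]
We assume throughout that $\mu$ is below a threshold that depends only on $(M,g,\sigma)$. \emph{In Steps 1--4, the constants do not depend on $K$, $\mu$ or $\eta$.} The $C^l(\Sph)$ norm of a function is the largest absolute value of its derivatives of order $0,\dots,l$ along unit speed great circles.

\medskip\noindent\textbf{Step 1: Definition of $G$.}
For $\theta\in\Sph$ and $\alpha\in[0,1]$, let $f_{\theta,\alpha}:=D^g_{\theta,\alpha P_\theta}$. Let $n_{\theta,\alpha}(x)$ and $A_{\theta,\alpha}(x)$ be its Riemannian gradient and Hessian at $x$. For $|p|,|v|,|y|\le8r$, define
\[
  h_{\theta,p}(v):=f_{\theta,a}(p)+D^e_{n,A}(v),\qquad\text{where } n=n_{\theta,a}(p),\quad A=A_{\theta,a}(p)-\tfrac a2P_n.
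\]
This is allowed, because $An=0$ and $\|A\|\le C(a+r)\le1$. Set
\[
  H(\theta):=f_{\theta,0}(y)-h_{\theta,p}(v),\qquad G(p,v,y):=\max_{\theta\in\Sph}H(\theta).
\]
The function $G$ is continuous in $(o,p,v,y)$. It is Lipschitz in $v$ and in $y$, with constants at most $2$.

\medskip\noindent\textbf{Step 2: Three estimates.}
Fix $(p,v,y)\in\D_\eta$, and write
\[
  \tilde n(\theta):=n_{\theta,0}(y),\quad\tilde A(\theta):=A_{\theta,0}(y),\qquad
  \hat n(\theta):=\nabla h_{\theta,p}(v),\quad\hat A(\theta):=\nabla^2h_{\theta,p}(v).
\]
We claim that
\begin{align}
  \|H-\lin{\,\cdot\,,y-p}\|_{C^2(\Sph)}&\le C\mu\eta,\label{e:E1}\\
  \|\tilde n-\hat n\|_{C^1(\Sph)}&\le C\eta,\label{e:E2}\\
  \|\hat A(\theta)-\tilde A(\theta)-\tfrac a2P_{\hat n(\theta)}\|&\le C\eta.\label{e:E3}
\end{align}
We make three replacements, and measure the errors in $C^2(\Sph)$ using the derivative bounds of Lemma~\ref{l:dist}.
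\begin{enumerate}[itemsep=1pt]
\item Replacing $v$ by $0$ changes $h_{\theta,p}$, its gradient and its Hessian by $O(|v|)=O(\mu\eta)$.
\item The functions $f_{\theta,\alpha}(x)$, $n_{\theta,\alpha}(x)$ and $A_{\theta,\alpha}(x)-\alpha P_\theta$ do not depend on $\alpha$ at $x=0$. Their mixed derivatives in $\alpha$ and $x$ are bounded. So at $x=p$, replacing $\alpha=a$ by $\alpha=0$ changes each of them by $O(ar)=O(\mu\eta)$.
\item Replacing $y$ by $p$ changes $\tilde n$ and $\tilde A$ by $O(\eta)$. Moreover, the coordinate gradient of $f_{\theta,0}$ at $x$ is $\theta+O(|x|)$. Hence $f_{\theta,0}(y)-f_{\theta,0}(p)=\lin{\theta,y-p}+O(r\eta)$.
\end{enumerate}
These facts prove \eqref{e:E1} and \eqref{e:E2}. They also give $\hat A-\tilde A=aP_\theta-\frac a2P_{n_{\theta,a}(p)}+O(\eta)$. The vectors $\theta$, $n_{\theta,a}(p)$ and $\hat n(\theta)$ differ by $O(r)$, and $ar\le\eta$, so \eqref{e:E3} follows.

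Choose $\mu$ so that the right side of \eqref{e:E1} is at most $\eta/16$. Maximizing over $\theta$ then proves (a).

\medskip\noindent\textbf{Step 3: The maximum is nondegenerate.}
Suppose that $G=G(p,v,y)\ge\eta/4$, and let $\theta_*$ be a maximizer of $H$. Let $\theta(t)$ be a unit speed great circle with $\theta(0)=\theta_*$, and put $\ell(t)=H(\theta(t))$. Then $\ell(0)=G$ and $\ell'(0)=0$. The restriction of a linear function to a great circle is annihilated by $\frac{d^2}{dt^2}+1$, so \eqref{e:E1} gives $|\ell''+\ell|\le\eta/8$. For $t\in[0,\pi]$, therefore,
\[
  \ell(t)=G\cos t+\int_0^t\sin(t-t')\,(\ell''+\ell)(t')\,dt'\le G\cos t+\frac\eta8(1-\cos t).
\]
Since $1-\cos t=\frac12|\theta(t)-\theta_*|^2$, we conclude that
\begin{equation}\label{e:growth}
  H(\theta)\le G-\frac\eta{16}|\theta-\theta_*|^2\qquad\text{for all }\theta\in\Sph.
\end{equation}
In particular, $\theta_*$ is unique. It is therefore a continuous function of $(o,p,v,y)$ on the set where $G\ge\eta/4$.

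\medskip\noindent\textbf{Step 4: $G$ does not increase.}
Still assume that $G\ge\eta/4$. Let $Q\in SO(d)$ be the rotation that takes $\hat n(\theta_*)$ to $\tilde n(\theta_*)$ and fixes the orthogonal complement of these two vectors. By \eqref{e:E2}, $\|Q-I\|\le C\eta$, and $Q$ is continuous in $(o,p,v,y)$. We claim that
\begin{equation}\label{e:monotone}
  G\bigl(p,v+w,\Exp_y(Qw)\bigr)\le G(p,v,y)\qquad\text{for all }|w|\le\mu\eta.
\end{equation}
Fix $\theta\in\Sph$, and consider
\[
  \phi(w):=f_{\theta,0}(\Exp_y(Qw)),\qquad\psi(w):=h_{\theta,p}(v+w).
\]
Their axes are $Q^T\tilde n(\theta)$ and $\hat n(\theta)$. Their Hessians at $0$ are $Q^T\tilde A(\theta)Q=\tilde A(\theta)+O(\eta)$ and $\hat A(\theta)$. Let $\Lambda\ge1$ be a uniform bound for the second and third derivatives of the functions $f_{\theta,\alpha}\circ\Exp_x$ and $D^e_{n,A}$. By \eqref{e:E3}, if $K$ is large enough, Lemma~\ref{l:compare} applies with $\gamma=a/4=K\eta/4$ and $\rho=\mu\eta$.

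The function $Q^T\tilde n-\hat n=(Q^T-I)\tilde n+(\tilde n-\hat n)$ has $C^1(\Sph)$ norm $O(\eta)$, and it vanishes at $\theta_*$. So the two axes differ by at most $C\eta|\theta-\theta_*|$. Lemma~\ref{l:compare} and \eqref{e:growth} now give
\[
  \phi(w)-\psi(w)\le H(\theta)+\frac{C\eta}K|\theta-\theta_*|^2\le G-\Bigl(\frac1{16}-\frac CK\Bigr)\eta\,|\theta-\theta_*|^2.
\]
Fix $K$ so large that the bracket is nonnegative. Maximizing over $\theta$ proves \eqref{e:monotone}.

For (c), take any $(p,v,y)\in\D_\eta$. The functions $h_{\theta,p}$ and $f_{\theta,a}\circ\Exp_p$ have the same value at $0$ and the same axis $n$. At $0$, the Hessian of the second exceeds that of the first by $\frac a2P_n$. Lemma~\ref{l:compare}, with the same $\gamma$ and $\rho$, gives
\[
  h_{\theta,p}(v)\le f_{\theta,a}(\Exp_pv)=h_{\theta,\Exp_pv}(0)\qquad\text{for all }\theta.
\]
This implies (c).

\medskip\noindent\textbf{Step 5: Definition of $\Theta$, and the drift.}
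Where $G\ge\eta/4$, put $S=\sigma(y)$ and $\bar S=Q\sigma(p)$. Both matrices have orthonormal rows, and $\|S-\bar S\|\le C\eta$. Let
\[
  Y:=S^T\bar S+(I-S^TS)(I-\bar S^T\bar S),\qquad\Theta_*:=Y(Y^TY)^{-1/2}.
\]
Then $Y=I+O(\eta)$, so $\Theta_*\in SO(m)$ and $\|\Theta_*-I\|\le C\eta$. We have $SY=\bar S$ and $Y\bar S^T=S^T$, and hence $\bar SY^TY=\bar S$. It follows that
\begin{equation}\label{e:lift}
  \sigma(y)\Theta_*=Q\sigma(p).
\end{equation}
Where $G\ge\eta/4$, define $\Theta:=\exp(\chi\log\Theta_*)$ with $\chi:=\min\{1,4G/\eta-1\}$. Elsewhere set $\Theta:=I$. This map is continuous and satisfies (b). It equals $\Theta_*$ where $G\ge\eta/2$.

It remains to prove (d). Put $w=\sigma(p)u+s\beta(p)$ and $w'=\sigma(y)\Theta u+s\beta(y)$. By \eqref{e:chart}, $|w|,|w'|\le Cc\eta$. If $G(p,v,y)\le\eta/2$, the Lipschitz bound from Step 1 gives $G(p,v',y')\le\eta$, provided $c$ is small. Otherwise \eqref{e:lift} and \eqref{e:chart} give
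\[
  |w'-Qw|=s\,|\beta(y)-Q\beta(p)|\le Cb(o)s\eta.
\]
For small $c$ we have $|w|\le\mu\eta$. Then \eqref{e:monotone} and the Lipschitz bound in $y$ yield $G(p,v',y')\le G(p,v,y)+Cb(o)s\eta$. \qed

\section{The Manifold SDE}\label{app:sde}

In this appendix we decrease $\kappa_0$ finitely many times, without further comment.

\subsection{Existence and Continuity}

\begin{proof}[Proof of Lemma~\ref{l:limit}]
\textbf{Step 1: Neighboring schemes stay close.}
We prove the following claim for $j=k+i$, by induction on $k$ and, for fixed $k$, on $i\ge0$. Throughout block $k$, in the chart at $o_k$,
\begin{equation}\label{e:track}
  (p^j,v^j,x^{j+1})\in\D_{\eta_i}\qquad\text{and}\qquad|x^{j+1}-x^j|\le3\eta_i.
\end{equation}
The first part shows that \eqref{e:rotation} makes sense.

Write $\eta=\eta_i$ and $G=G_{o_k,\eta}$. By \eqref{e:clock} and \eqref{e:chart},
\begin{equation}\label{e:stepsize}
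  |v^l|+|x^l-p^l|\le C\eta_{i+1}\le C\kappa\eta\qquad\text{for }l\in\{j,j+1\},
\end{equation}
as long as $|p^l|\le5r$. The scheme of rank $0$ satisfies $|x^k|\le C\eta_1\le\kappa$. The claim for lower ranks then gives
\begin{equation}\label{e:ball}
  |x^j|\le\kappa+3\sum_{i'\ge0}\eta_{i'}\le7\kappa\le r.
\end{equation}
So $|p^j|\le r$ and $|v^j|\le\mu\eta$ throughout the block.

If $k\ge1$, scheme $j$ had rank $i+1$ in block $k-1$. The claim for that block, with \eqref{e:chart} in both charts, gives
\begin{equation}\label{e:start}
  |x^{j+1}(T_k)-x^j(T_k)|\le12\,\eta_{i+1}\le\eta/2.
\end{equation}
For $k=0$ the left side is zero.

Let $\Gamma(t):=G(p^j(t),v^j(t),x^{j+1}(t))$, and let $C_1$ be the constant in Lemma~\ref{l:steer}(d). We show that throughout the block,
\begin{equation}\label{e:invariant}
  |x^{j+1}(t)-p^j(t)|\le\tfrac52\eta,\qquad\Gamma(t)\le\eta+C_1b_k(t-T_k)\eta.
\end{equation}
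At $t=T_k$ this follows from \eqref{e:start} and Lemma~\ref{l:steer}(a). Suppose that it holds at the start $s$ of a step $[s,s']$ of scheme $j+1$. By \eqref{e:stepsize}, the vector $x^{j+1}-p^j$ changes by at most $\eta$ on $[s,s']$, including a possible jump of $p^j$ at $s'$. So the triple remains in $\D_\eta$.

The partitions are nested, so $p^j$ and $R^j$ are constant on $[s,s')$. For $t$ in this interval, put $u=R^j(s)(\omega(t)-\omega(s))$. Then $|u|+b_k(t-s)\le\eta_{i+2}\le c\eta$. By \eqref{e:scheme} and \eqref{e:rotation}, the pair $(v^j(t),x^{j+1}(t))$ is exactly the pair $(v',y')$ of Lemma~\ref{l:steer}(d), with elapsed time $t-s$. This proves the bound on $\Gamma$ on $[s,s')$, and for its left limit at $s'$. If scheme $j$ starts a new step at $s'$, then $\Gamma$ does not jump upward, by Lemma~\ref{l:steer}(c).

Since $b_k(T_{k+1}-T_k)\le\eta_1=\kappa^2$, we obtain $\Gamma\le2\eta$ on $[s,s']$. Lemma~\ref{l:steer}(a) now gives the first bound in \eqref{e:invariant} on $[s,s']$. There are finitely many steps, because $\omega$ is uniformly continuous. So \eqref{e:invariant} holds on the whole block, and with \eqref{e:stepsize} it implies \eqref{e:track}.

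\medskip\noindent\textbf{Step 2: The number of blocks.}
By \eqref{e:ball}, $\dist(o_k,o_{k+1})\le1$, so $b_k\le b(x_0)+k$. Choose $\varrho>0$ so that the largest oscillation of $\omega$ on an interval of length $\varrho$ is less than $\eta_1/2$. The same $\varrho$ works on a neighborhood of $\omega$. If $T_{k+1}<T$, then \eqref{e:clock} gives
\[
  T_{k+1}-T_k\ge\min\Bigl\{\varrho,\ \frac{\eta_1}{2(b(x_0)+k)}\Bigr\}.
\]
The right side is not summable in $k$. Hence $N$ is finite and locally bounded.

\medskip\noindent\textbf{Step 3: Each scheme is continuous.}
Fix $j$ and $(x_0,\omega)$. Repeat the argument of Step 2 with $\eta_{j+1}$ in place of $\eta_1$. It gives a neighborhood of $(x_0,\omega)$ and an integer $J$ such that, on this neighborhood, each subdivision used by schemes $0,\dots,j$ ends after at most $J$ iterations. Perform exactly $J$ iterations every time, and run all of the blocks $0,\dots,j$. This only adds steps of length zero. They move no scheme, and Step 1 applies to them unchanged.

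The endpoints, starting positions and rotations of all steps now result from a fixed finite sequence of operations. Each is an evaluation of $\tau$, $b$, $\omega$, $\sigma$, $\beta$, $\Theta$ or $\Exp$, a minimum, or an algebraic operation. All of these are continuous. Pasting together the finitely many formulas \eqref{e:scheme} shows that $x^j(t)$ is jointly continuous in $(x_0,\omega,t)$. Since $[0,T]$ is compact, $x^j$ is continuous as a map into $C([0,T],M)$.

\medskip\noindent\textbf{Step 4: Convergence.}
In block $k\le j$, we have $\dist(x^j,x^{j+1})\le6\eta_{j-k}$ by \eqref{e:track}, and $\|R^{j+1}-R^j\|\le C\eta_{j-k}$ by Lemma~\ref{l:steer}(b). Since $\eta_{i+1}\le\eta_i/2$, summing over $j$ completes the proof.
\end{proof}

\subsection{$\Phi$ Solves the SDE}

\begin{proof}[Proof of Lemma~\ref{l:sde}]
The endpoints of the steps are stopping times, and $p^j$ and $R^j$ are adapted step processes. Hence $x$ and $R$ are adapted, and $R$ is right-continuous.

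Fix $f\in C_c^\infty(M)$ and let $F_p:=f\circ\Exp_p$. We apply It\^o's formula to $F_{p^j}(v^j)$ on each step. Write $U^j=\sigma(p^j)R^j$, with columns $U^j_l$. Up to time $T_{j+1}$,
\[
  df(x^j)=\lin{\nabla F_{p^j}(v^j),\ \beta(p^j)\,dt+U^j\,dZ}+\frac12\sum_{l,l'}\nabla^2F_{p^j}(v^j)(U^j_l,U^j_{l'})\,d[Z^l,Z^{l'}].
\]
The gradient and Hessian of $F_p$ at $v$ differ from $\nabla f(p)$ and $\nabla^2f(p)$ by at most $C_f|v|$, where $C_f$ also depends on $f$. For each path, $T_{j+1}=T$ once $j\ge N$. By Lemma~\ref{l:limit} and \eqref{e:stepsize}, we have $v^j\to0$, $p^j\to x$ and $U^j\to\sigma(x)R$, uniformly in time.

The finite variation terms therefore converge path by path. The integrands of $dZ$ are uniformly bounded, so these integrals converge in probability, by dominated convergence for stochastic integrals. The limiting identity is \eqref{e:ito} with $W=\int R\,dZ$.
\end{proof}

\subsection{The Probability of Steering}

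\begin{proof}[Proof of Lemma~\ref{l:rare}]
Denote the Brownian motion by $B$. Fix $k$, and put $j=k+i$ and $\epsilon=\eta_{i+1}$. We work in the chart at $o_k$, which is known at time $T_k$. Let $e=x^{j+1}-x^j$. Let $\zeta$ be the first time in block $k$ at which $|e|\ge\eta_i/8$, with $\zeta=T_{k+1}$ if there is none.

Before $\zeta$, we have $|x^{j+1}-p^j|\le3\eta_i/16$ by \eqref{e:stepsize}. Lemma~\ref{l:steer}(a) and (b) then give $R^{j+1}=R^j$. So the two rotations can differ in this block only if $|e(\zeta)|\ge\eta_i/8$.

Define
\[
  \Sigma(x):=\partial_w\mathcal E(x,0)\sigma(x),\qquad
  \Xi(x):=\partial_w\mathcal E(x,0)\beta(x)+\tfrac12\Delta_w\mathcal E(x,0).
\]
By \eqref{e:chart}, these functions have Lipschitz constants $C$ and $Cb_k$. Apply It\^o's formula to $x^l=\mathcal E(p^l,v^l)$ and use \eqref{e:stepsize}. For $l\in\{j,j+1\}$, on $[T_k,\zeta]$,
\[
  dx^l=\bigl(\Sigma(x^l)+O(\epsilon)\bigr)R^j\,dB+\bigl(\Xi(x^l)+O(b_k\epsilon)\bigr)dt.
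\]
Thus $e=e(T_k)+V+\mathcal M$ on this interval, where $\mathcal M$ is a square integrable martingale started at $0$, and
\[
  |dV|\le Cb_k(|e|+\epsilon)\,dt,\qquad d\,\mathrm{tr}[\mathcal M]\le C(|e|+\epsilon)^2dt.
\]

Let $\mathcal M^*=\sup_{[T_k,\zeta]}|\mathcal M|$. We have $|e(T_k)|\le12\epsilon$ by \eqref{e:start}, and $b_k(T_{k+1}-T_k)\le\kappa^2$. The term $V$ can therefore be absorbed, which gives $\sup_{[T_k,\zeta]}|e|\le C\epsilon+2\mathcal M^*$. Doob's inequality yields
\[
  \E(\mathcal M^*)^2\le C\epsilon^2\,\E[T_{k+1}-T_k]+C\kappa^2\,\E(\mathcal M^*)^2,
\]
and so $\E(\mathcal M^*)^2\le C\epsilon^2\,\E[T_{k+1}-T_k]$.

If $|e(\zeta)|\ge\eta_i/8$, then $\mathcal M^*\ge\eta_i/32$, because $\epsilon\le\kappa\eta_i$. By Chebyshev's inequality, this has probability at most $C(\eta_{i+1}/\eta_i)^2\,\E[T_{k+1}-T_k]$. The block lengths add up to $T$, so summing over $k$ proves the lemma.
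\end{proof}

\subsection{Proofs of the Theorems}\label{ss:proofs}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (ii) follows from Lemma~\ref{l:limit}, since $R^k=I$ in block $k$. Because $N$ is locally bounded, the continuous non-anticipative maps $x^j$ converge to $\Phi$ locally uniformly on $M\times\Omega$. This proves (i).

Now take $\omega=B$. By L\'evy's characterization, $W=\int R\,dB$ is a Brownian motion. Lemma~\ref{l:sde} and pathwise uniqueness give $\Phi(x_0,B)=\I(x_0,W)$ almost surely. Outside $\bigcup_i\mathcal A_i$ we have $R\equiv I$, and hence $W=B$. By Lemma~\ref{l:rare}, this union has probability at most $CT\kappa^2$, which proves (iv).

By the Borel--Cantelli lemma, almost surely only finitely many of the $\mathcal A_i$ occur. Since $N<\infty$, it follows that almost surely $R=R^j$ for all large $j$. In particular, $R$ is a step function.

It remains to show that $B$ is adapted to the completed filtration of $W$. Set $R^j=I$ after $T_{j+1}$, and let $\Psi^j(\omega):=\int R^j\,d\omega$, which is a finite sum. The map $\Psi^j$ is Borel and non-anticipative.

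We check that it is injective on paths restricted to $[0,t]$. Suppose that $\omega$ and $\omega'$ differ on $[0,t]$, and let $t_0<t$ be the largest time up to which they agree. The rotation $R^j(t_0)$ is the same for both paths, and for both it stays constant on some interval $[t_0,t_1)$. So $\Psi^j(\omega)$ and $\Psi^j(\omega')$ differ on $[0,t]$.

By the Lusin--Souslin theorem, the restricted map has a Borel left inverse $\Upsilon^j_t$. Almost surely, $W=\Psi^j(B)$ for all large $j$. Hence $B|_{[0,t]}=\lim_j\Upsilon^j_t(W|_{[0,t]})$, which completes the proof of (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:intrinsic}]
In block $k$, the proofs of Lemmas~\ref{l:steer}--\ref{l:sde} use $\sigma$ only inside the chart at $o_k$. They use only that it has orthonormal rows and satisfies \eqref{e:chart}. We may therefore take a different field in each block.

Put $E_0=E$. In block $k$, let $\sigma^{(k)}(x)$ be the parallel transport of $E_k$ along the ray from $o_k$ to $x$. Then put $E_{k+1}=\sigma^{(k)}(o_{k+1})$. In the chart at $o_k$, the field $\sigma^{(k)}$ is a constant orthogonal matrix, so all constants are independent of $E_k$. The map $\Theta$ from Step 5 of Appendix~\ref{app:steer} is continuous in $E_k$. The frame $E_{k+1}$ is a continuous function of $(E_k,o_{k+1})$, and it is known at time $T_{k+1}$.

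Lemma~\ref{l:limit} thus holds with $(E,\omega)$ in place of $(x_0,\omega)$. This gives the continuity of $\Phi$ and the error bound. Let $U(t)=\sigma^{(k)}(x(t))R(t)$ in block $k$; this is an adapted orthonormal frame at $x(t)$. The proof of Lemma~\ref{l:sde} gives $df(x)=Lf(x)\,dt+\lin{\nabla f(x),U\,dB}$ for all $f\in C_c^\infty(M)$. So $x$ solves the martingale problem for $L$ in the filtration of $B$. This problem determines the law of $x$ \citep[Thm.~1.3.6]{hsu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:donsker}]
Let $\omega_n\to\omega$ in $\Omega$. By Lemma~\ref{l:limit}, $\bar N:=\sup_nN(x_0,\omega_n)$ is finite. Set $\eta_\infty:=0$. Once $j_n\ge\bar N$, Theorem~\ref{t:main}(ii) gives
\[
  \sup_t\dist\bigl(x^{j_n}[\omega_n](t),\Phi(x_0,\omega)(t)\bigr)\le12\,\eta_{j_n-\bar N}+\sup_t\dist\bigl(\Phi(x_0,\omega_n)(t),\Phi(x_0,\omega)(t)\bigr).
\]
The right side tends to zero by Theorem~\ref{t:main}(i). This proves the almost sure statement. The statement in law follows from Skorokhod's representation theorem and Theorem~\ref{t:main}(iii).
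\end{proof}

\end{document}
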